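# Noncompliance and the Limits of Root-$n$ Estimation of Optimal Transport Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on a Lipschitz moment of the joint distribution of compliers' potential outcomes can be estimated at rate $n^{-1/2}$ when outcomes are bounded (Ober-Reynolds, 2023). This paper shows that light tails are no substitute for boundedness. If a fixed positive share of noncompliers is allowed, then no moment restriction that permits unbounded outcomes delivers uniform $\sqrt n$-consistency for any polynomial cost that is not additively separable. For the quadratic costs behind the variance of treatment effects, and with a strong instrument, the minimax rate is $\sqrt{\log n/n}$ under sub-Gaussian tails and $n^{-(p-1)/(2p)}$ under $p>3$ moments. With perfect compliance it is $n^{-1/2}$ as soon as $p>4$. One estimator, with no tuning parameter, attains these rates. Every estimator also fails to be $\sqrt n$-consistent at some fixed, smooth distributions. Finally, for costs whose slope grows polynomially, a locally valid confidence bound with $\sqrt n$ accuracy exists exactly when the dual transport problem has a solution that is square integrable among noncompliers as well as compliers.

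**Keywords:** potential outcomes, noncompliance, partial identification, optimal transport, minimax rates

## 1 Introduction

The variance of treatment effects depends on how the two potential outcomes are paired, and an experiment does not reveal the pairing. The most one can learn is an interval whose endpoints solve optimal transport problems. Ober-Reynolds (2023) estimates these endpoints for compliers in the model of Imbens and Angrist (1994), and proves that the estimators are $\sqrt n$-consistent. For continuous costs his theory requires bounded outcomes. The requirement looks technical. The average effect among compliers needs only two moments, and under perfect compliance the quadratic transport cost needs little more than four.

In this paper I show that the requirement is essential, and I find the exact price of dropping it. Table 1 gives the minimax absolute error for either endpoint with the costs $(y_1-y_0)^2$, $y_1y_0$ and $(y_1-y_0)y_0$. Theorem 5.2 covers more general costs and gives the dependence on the share of noncompliers.

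**Table 1.** Minimax rates for quadratic costs, with the complier share bounded away from zero.

| Tail restriction | Perfect compliance | Fixed share of noncompliers allowed |
|---|---|---|
| sub-Gaussian | $n^{-1/2}$ | $n^{-1/2}\sqrt{\log n}$ |
| sub-exponential | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $p>4$ moments | $n^{-1/2}$ | $n^{-(p-1)/(2p)}$ |
| $3<p<4$ moments | $n^{-(p-2)/p}$ | $n^{-(p-1)/(2p)}$ |
| $2<p<3$ moments | $n^{-(p-2)/p}$ | $n^{-(p-2)/p}$ |

To see why the columns differ, suppose a fraction $u$ of compliers have better treated outcomes than all other compliers. With perfect compliance this group shows up in the sample once $u$ is of order $1/n$. If always-takers have similar outcomes, it stays hidden in their sampling noise until $u$ is of order $n^{-1/2}$. A hidden group of that size moves the average effect by only $O(n^{-1/2})$. The extremal coupling, however, pairs it with the top fraction $u$ of untreated outcomes. The bound therefore moves by $n^{-1/2}$ times an extreme quantile.

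Two further results show that this is more than a worst-case phenomenon. First, let compliers' untreated outcomes have any known integrable distribution that is unbounded above, such as the standard normal. Then every estimator of the upper bound on their $E[Y_1Y_0]$ fails to be $\sqrt n$-consistent at a generic member of a family of smooth data generating processes. Second, I characterize the individual distributions at which locally valid $\sqrt n$ inference is possible. The characterization implies that making compliers' tails *lighter* can make such inference impossible.

These results belong to the literature on functionals of the joint distribution of potential outcomes (Heckman, Smith and Clements, 1997; Fan, Guerre and Zhu, 2017). Ji, Lei and Spector (2023) obtain valid confidence bounds by evaluating feasible dual solutions, and I use their device for one direction of Theorem 5.3. Tan, Blanchet and Syrgkanis (2026) obtain $\sqrt n$ inference on transport bounds for a different instrumental variable parameter, again with bounded outcomes. Slow rates also arise from limited overlap (Khan and Tamer, 2010), but here assignment is randomized and the instrument is strong.

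The closest statistical work is Staudt and Hundrieser (2023), who extend convergence rates for empirical transport costs to unbounded distributions; see also Fournier and Guillin (2015). Their results show that, when the marginals are sampled directly, enough moments recover the rate of the bounded case. Up to an arbitrarily small loss in the moment exponent, they give the perfect compliance column of Table 1, and Lemma 3.2 below adapts their decomposition of an optimal coupling. The contribution here is that this principle fails for compliers, whose distribution is a difference of observed distributions. To my knowledge, the lower bounds due to noncompliance, the estimator that matches them, and the necessity half of Theorem 5.3 are new.

Section 2 describes the model, and section 3 gives two inequalities for optimal transport. Section 4 contains the lower bounds. Section 5 constructs the estimator, states the minimax rates and studies inference. Section 6 adds covariates, and section 7 concludes. Proofs are collected in the appendices.

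## 2 Setting and parameter class

### 2.1 Setting

Each unit has real potential outcomes $(Y_1,Y_0)$, a binary instrument $Z$, and a type $T\in\{\mathrm{at},\mathrm{co},\mathrm{nt}\}$. Always-takers have $D=1$, compliers have $D=Z$, and never-takers have $D=0$. The researcher sees $n$ i.i.d. copies of $(Y,D,Z)$, where $Y=Y_D$. Fix $\rho\in(0,1/2]$, and let $\varepsilon\in[0,1-\rho]$.

**Assumption 1 (Setting).** $Z$ is independent of $(Y_1,Y_0,T)$, $P(Z=1)\in[\rho,1-\rho]$, and $P(T\ne\mathrm{co})\le\varepsilon$.

A *tail function* is a continuous, strictly increasing, unbounded $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$. It may grow arbitrarily fast.

**Assumption 2 (Tails).** $E[\Phi(|Y_d|)\mid T=t]\le1$ for $d=0,1$ and each type $t$ of positive probability.

Write
$$H(s)=\min\{1,1/\Phi(s)\},\qquad Q(u)=\Phi^{-1}(1/u),\qquad \delta=\sqrt{\varepsilon/n}.$$
Markov's inequality gives
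$$P(|Y_d|>s\mid T=t)\le H(s), \tag{1}$$
so $Q(u)$ bounds the upper $u$-quantile of $|Y_d|$. Say that $\Phi$ has *order at least* $p$ if $\Phi(y)/y^p$ is eventually nondecreasing. The moment bound $\Phi(y)=y^p$ has $Q(u)=u^{-1/p}$. The sub-exponential and sub-Gaussian choices, $\Phi(y)\propto e^y-1$ and $\Phi(y)\propto e^{y^2}-1$, have order at least $p$ for every $p$.

Let $P_d$ be the distribution of $Y_d$ among compliers. It is identified by
$$P_d(B)=\frac{P(Y\in B,D=d\mid Z=d)-P(Y\in B,D=d\mid Z=1-d)}{\pi}, \tag{2}$$
where $\pi=P(D=1\mid Z=1)-P(D=1\mid Z=0)$ is the complier share (Imbens and Rubin, 1997; Abadie, 2003).

### 2.2 Parameter class

The parameter is $\theta=E[c(Y_1,Y_0)\mid T=\mathrm{co}]$ for a known cost $c$. Every coupling of $P_1$ and $P_0$ is compatible with the data (Ober-Reynolds, 2023). With $\Pi(P_1,P_0)$ the set of couplings, the identified set therefore has endpoints
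$$\theta^L(P_1,P_0)=\inf_{\gamma\in\Pi(P_1,P_0)}\int c\,d\gamma,\qquad \theta^H(P_1,P_0)=\sup_{\gamma\in\Pi(P_1,P_0)}\int c\,d\gamma.$$
Let $\theta^*$ denote either endpoint. Its minimax risk is
$$R_n(\Phi,\varepsilon)=\inf_{\hat\theta}\ \sup_P\ E_P|\hat\theta-\theta^*(P_1,P_0)|.$$
The supremum is over distributions that satisfy assumptions 1 and 2 and have a well defined, finite endpoint.

The upper bounds use the next condition, in which $\|\cdot\|$ is the maximum norm on $\mathbb R^2$.

**Assumption 3 (Cost function).** For some $r\ge1$ and $L<\infty$,
$$|c(y)-c(y')|\le L(1+\|y\|+\|y'\|)^{r-1}\|y-y'\|\quad\text{for all }y,y'\in\mathbb R^2.$$

Put $\kappa=r-1$. Call $c$ *nondegenerate* if, for some $a,b\in[-1,1]$,
$$\liminf_{z\to\infty}|c(b,z)-c(a,z)|/z^\kappa>0.$$

**Example 2.1 (Second moments).** The variance of treatment effects uses the cost $(y_1-y_0)^2$. The correlation of potential outcomes uses $y_1y_0$. The slope from regressing $Y_1-Y_0$ on $Y_0$, which is the parameter in the application of Ober-Reynolds (2023), uses $(y_1-y_0)y_0$. All three costs satisfy assumption 3 with $r=2$ and are nondegenerate.

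**Example 2.2 (Absolute moments).** For each $r\ge1$, the cost $|y_1-y_0|^r$ satisfies assumption 3 and is nondegenerate.

Constants denoted $C$, or implicit in $\asymp$ and $\lesssim$, may depend on $c$, $\Phi$, $p$ and $\rho$. They do not depend on $n$, $\varepsilon$ or the distribution.

## 3 Optimal transport

Two inequalities drive the upper bounds. The first measures the effect of changing one marginal. Write $dt^\kappa$ for $\kappa t^{\kappa-1}dt$, which is the zero measure when $\kappa=0$.

**Lemma 3.1 (Stability).** *Suppose assumption 3 holds and $P_1,P_1',P_0$ have finite $r$-th moments. Let $\Delta(s)$ be the absolute difference between the cdfs of $P_1$ and $P_1'$ at $s$. Then*
$$|\theta^*(P_1,P_0)-\theta^*(P_1',P_0)|\le C\int_{\mathbb R}\Big[(1+|s|)^\kappa\Delta(s)+\int_0^\infty\min\{\Delta(s),P_0(|Y_0|>t)\}\,dt^\kappa\Big]ds.$$
*The same holds with the marginals interchanged.*

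The inner integral allows the displaced mass to be paired with the largest values of the other outcome. The second inequality shows that direct sampling avoids this loss. Define
$$J_n=\int_0^\infty\min\big\{\sqrt{H(s)/n},\,H(s)\big\}(1+s)^\kappa\,ds.$$

**Lemma 3.2 (Direct sampling).** *Suppose assumption 3 holds, $\Phi$ has order at least $p>r$, and $P_d(|Y_d|>s)\le H(s)$ for all $s\ge0$ and $d=0,1$. Let $P_1^\circ,P_0^\circ$ be the empirical distributions of independent samples of size at least $N$ from $P_1,P_0$. Then*
$$E|\theta^*(P_1^\circ,P_0^\circ)-\theta^*(P_1,P_0)|\le CJ_N.$$

## 4 Lower bounds

### 4.1 Uniform estimation

The first lower bound applies to every continuous cost and every tail function.

**Theorem 4.1.** *Let $c$ be continuous and $\varepsilon\in(0,1-\rho]$. For either endpoint and every $n$,*
$$R_n(\Phi,\varepsilon)\ge\frac\delta8\ \max_{a,b\in[-1,1]}\ \max_{|z|\le Q(\delta)}|c(b,z)-c(a,z)|.$$

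The construction uses always-takers only. The symmetric bound, with the arguments of $c$ exchanged, uses never-takers only. One-sided noncompliance of either kind is therefore enough for the following conclusion.

**Corollary 4.2.** *Let $c$ be a polynomial that is not of the form $c_1(y_1)+c_0(y_0)$. For every tail function $\Phi$ and every fixed $\varepsilon\in(0,1-\rho]$, both endpoints satisfy $\sqrt n\,R_n(\Phi,\varepsilon)\to\infty$.*

For the excluded costs, $\theta$ is always point identified.

### 4.2 Fixed distributions

The limit theory of Ober-Reynolds (2023) is pointwise in the distribution, so a minimax bound alone does not rule out extending it. The next example does.

Take $c(y_1,y_0)=y_1y_0$. Fix $\varepsilon\in(0,1)$ and a distribution $G$ with finite mean whose support is unbounded above. Let $Z$ be a fair coin. A share $\varepsilon$ of units are always-takers, with $Y_1$ uniform on $[0,1]$. The rest are compliers, with $P_0=G$ and with $P_1$ having a density $f$ on $[0,1]$.

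Only $f$ is unknown. It ranges over the set $\mathcal D$ of $C^\infty$ densities on $[0,1]$ that vanish at $1$ together with all their derivatives. Give $\mathcal D$ the topology of uniform convergence of every derivative, which is completely metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds on a dense set. Define
$$a_n=\int_0^{n^{-1/2}}G^{-1}(1-u)\,du,\qquad\text{so that }\sqrt n\,a_n\to\infty.$$

**Theorem 4.3.** *Let $\hat\theta_n$ be any sequence of estimators, and let $0<\tau_n=o(a_n)$. For generic $f\in\mathcal D$, the density $f$ is positive on $[0,1)$ and $\hat\theta_n-\theta^H$ is not $O_p(\tau_n)$ under $f$.*

*If $G$ has finite variance, the same holds for three other endpoints among compliers: the lower bound on the variance of treatment effects, the upper bound on the correlation of potential outcomes, and the upper bound on the slope of $Y_1-Y_0$ on $Y_0$.*

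One may always take $\tau_n=n^{-1/2}$. For normal $G$, $a_n$ is of order $\sqrt{\log n/n}$. By contrast, if that normal distribution is truncated to a bounded interval, section 5 of Ober-Reynolds (2023) gives a $\sqrt n$ Gaussian limit at every $f$ that is positive on $[0,1)$.

**Remark 4.1 (Percent change).** For the cost $(y_1-y_0)/y_0$, Ober-Reynolds requires outcomes bounded away from zero. That requirement cannot be dropped either. Apply Theorem 4.3 with $G$ the law of $1/Y_0$. If compliers' $Y_0$ has density $5y^4$ on $(0,1)$, all observed outcomes are bounded, yet $a_n$ is of order $n^{-2/5}$.

## 5 Estimators

Let $\hat\pi$ and $\hat P_d$ be the sample analogues of $\pi$ and (2). The measure $\hat P_d$ has total mass one but may be negative in places. I turn it into a probability distribution by monotonizing each tail from the outside in.

For $s\ge0$, let $I_s^+=(s,\infty)$ and $I_s^-=(-\infty,-s)$, and set
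$$M_d^\pm(s)=\sup_{t\ge s}\hat P_d(I_t^\pm),\qquad m_d=\max\{1,\,M_d^+(0)+M_d^-(0)\}.$$
The functions $M_d^\pm$ are nonnegative, nonincreasing, right-continuous step functions that eventually vanish. Let $\tilde P_d$ be the distribution with $\tilde P_d(I_s^\pm)=M_d^\pm(s)/m_d$, which puts any remaining mass at zero. The estimator is
$$\tilde\theta=\theta^*(\tilde P_1,\tilde P_0).$$
Set $\tilde\theta=0$ if an arm of the experiment is empty or $\hat\pi\le0$.

Both distributions are supported on zero and the observed outcomes, so $\tilde\theta$ is the value of a finite linear program. It uses none of $\Phi$, $\varepsilon$, $\rho$, $r$ or $L$.

### 5.1 Asymptotic analysis

Define $\omega(u)=u\,Q(u)^{\kappa}$ for $u\in(0,1]$, and $\omega(0)=0$.

**Theorem 5.1 (Risk bound).** *Suppose assumptions 1 and 3 and the tail bound (1) hold, and $\Phi$ has order at least $p>r$. Then*
$$E|\tilde\theta-\theta^*(P_1,P_0)|\le CJ_n+C\int_0^\infty\omega\Big(\min\big\{\delta\sqrt{H(s)},\,H(s)\big\}\Big)ds. \tag{3}$$
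*If $p>r+1$, the last integral is at most $C\omega(\delta)$.*

The first term bounds the error of an oracle who knows which units are compliers. The second pays for not knowing. The next theorem shows when the two terms give the exact rate.

**Theorem 5.2 (Minimax rates).** *Suppose $c$ satisfies assumption 3 and is nondegenerate. The following hold for either endpoint and all large $n$, uniformly over $\varepsilon\in[0,1-\rho]$. The upper bounds are attained by $\tilde\theta$.*

*(i) If $\Phi$ has order at least $p$ for some $p>2r$, then*
$$R_n(\Phi,\varepsilon)\asymp\frac1{\sqrt n}+\sqrt{\frac\varepsilon n}\,\Big[\Phi^{-1}\Big(\sqrt{\frac n\varepsilon}\Big)\Big]^{r-1},$$
*where the second term is zero if $\varepsilon=0$.*

*(ii) Let $c$ be one of the costs in examples 2.1 and 2.2, and let $\Phi(y)=y^p$ with $r<p\le2r$. If $p\notin\{r+1,2r\}$, then*
$$R_n(\Phi,\varepsilon)\asymp n^{-(1-r/p)}+(\varepsilon/n)^{\frac12\left(1-\frac{r-1}p\right)}.$$
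*If $p\in\{r+1,2r\}$, this lower bound still holds, and the upper bound holds with its first term multiplied by $\log n$.*

Table 1 is the case $r=2$. I do not determine the logarithmic factor at the two exceptional exponents. It is immaterial for $r=2$, $p=4$ and fixed $\varepsilon>0$, where the second term dominates.

Part (i) says how much noncompliance the parametric rate can tolerate. For quadratic costs with $p>4$ moments, the rate is $n^{-1/2}$ if and only if $\varepsilon=O(n^{-1/(p-1)})$. With sub-Gaussian tails, the condition is $\varepsilon=O(1/\log n)$. Theorem 5.1 also identifies a case in which boundedness can be dropped. For globally Lipschitz costs, where $r=1$, any $p>2$ moments give the rate $n^{-1/2}$.

**Remark 5.1 (Using the sample range).** A natural shortcut is to run the estimator of Ober-Reynolds (2023) with the sample range as the support. This can lose a power of $n$. Take $c=y_1y_0$. Let compliers have $Y_1=0$ and Pareto $Y_0$ with index $p>4$, and let a fixed share of always-takers have $Y_1$ uniform on $\{0,1\}$. Then $\theta^H=0$.

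With $y_{\max}$ the largest outcome, the pair $(-y_{\max}y_1,0)$ is feasible in his restricted dual problem for the cost $-c$. His estimate of $\theta^H$ is therefore at most $y_{\max}\hat P_1(\{1\})$. Here $y_{\max}$ is of order $n^{1/p}$, and $\sqrt n\hat P_1(\{1\})$ has a nondegenerate centered normal limit. So the error is at least of order $n^{1/p-1/2}$ with probability bounded away from zero. By Theorem 5.1, the error of $\tilde\theta$ is $O_p(n^{1/(2p)-1/2})$.

### 5.2 Inference

This subsection asks at which individual distributions $\sqrt n$ inference survives. I treat $\theta^H$; replacing $c$ by $-c$ gives $\theta^L$.

Fix a distribution $P$, and let $\mu_d$ be the law of $Y$ given $D=d$. Thus $\mu_1$ mixes compliers with always-takers, and $\mu_0$ mixes compliers with never-takers. A *square integrable dual solution* is a pair $(\varphi,\psi)\in L^2(\mu_1)\times L^2(\mu_0)$ such that
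$$\varphi(y_1)+\psi(y_0)\ge c(y_1,y_0)\ \text{ on }B_1\times B_0,\qquad \int\varphi\,dP_1+\int\psi\,dP_0=\theta^H,$$
for some sets with $\mu_d(B_d)=1$.

Let $\mathcal K$ be the set of pairs $(P_1',P_0')$ of probability distributions with bounded densities relative to $(\mu_1,\mu_0)$. It contains $(P_1,P_0)$. Given such a pair and $h>0$, the *local alternative* $P^{(n)}$ replaces the complier marginals by $P_d+hn^{-1/2}(P_d'-P_d)$ and leaves the assignment, the type shares and the noncompliers unchanged. For $\alpha\in(0,1)$, an upper confidence bound $U_n$ is *locally valid* if
$$\liminf_n P^{(n)}\big(U_n\ge\theta^H(P^{(n)})\big)\ge1-\alpha$$
along every local alternative. This is a weak requirement, since it involves only one fixed parametric path at a time.

**Theorem 5.3.** *Suppose assumptions 1 and 3 hold and $E|Y|^r<\infty$.*

*(i) If a square integrable dual solution exists, then some locally valid $U_n$ satisfies $U_n-\theta^H=O_p(n^{-1/2})$ under $P$.*

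*(ii) If none exists, then every locally valid $U_n$ satisfies*
$$\liminf_n P\big(\sqrt n\,(U_n-\theta^H)>K\big)\ge1-\alpha\quad\text{for every }K.$$

Part (i) is an existence statement, because the bound is built from the dual solution at $P$. Part (ii) is a one-sided counterpart, for a concave functional, of the principle that regular estimation requires a square integrable gradient (van der Vaart, 1991). The transport problem involves only compliers, but the integrability requirement also involves noncompliers.

**Example 5.1 (Pareto outcomes).** Take $c=y_1y_0$, a positive share of always-takers, and no never-takers. Let $P_1$, $P_0$ and the always-takers' $Y_1$ be Pareto on $[1,\infty)$, with indices $p_1$, $p_0$ and $p_a>2$. Assume $1/p_1+1/p_0<1/2$. Appendix D shows that a square integrable dual solution exists if and only if
$$p_a>2(1+p_1/p_0).$$
With $p_0=p_a=5$, locally valid $\sqrt n$ inference is possible when $p_1=5$. It becomes impossible when compliers' treated outcomes are given the lighter tail $p_1=10$.

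## 6 Extension: covariates

Suppose a covariate $X$ takes a fixed number $M$ of values, each with probability at least $\rho/M$, and assumptions 1 and 2 hold conditionally on $X$. The endpoint is now $\sum_xs_x\theta_x^*$, where $s_x=P(X=x\mid T=\mathrm{co})$ and $\theta_x^*$ is the endpoint in cell $x$. Theorem 5.2 continues to hold, with constants that depend on $M$.

For the lower bounds, take $X$ independent of everything else. For the upper bounds, compute $\tilde\theta_x$ in each cell. Use weights $\hat s_x$ proportional to the cell size times $\max\{\hat\pi_x,0\}$, reading undefined ratios as zero. The error is at most
$$\sum_x|\tilde\theta_x-\theta_x^*|+C\sum_x|\hat s_x-s_x|.$$
The second sum has expectation $O(n^{-1/2})$. Apply Theorem 5.1 to the first sum conditionally on the cell sizes, all of which exceed $\rho n/(2M)$ outside an event of exponentially small probability.

## 7 Conclusion

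Noncompliance allows a group of compliers of relative size $n^{-1/2}$ to go undetected, and optimal transport can pair that group with the most extreme outcomes. For nonseparable polynomial costs, this rules out uniform $\sqrt n$-consistency under every moment restriction that permits unbounded outcomes. Theorem 5.2 gives the resulting rates for nondegenerate costs with polynomially growing slope, and monotonizing the estimated tails attains them.

## A Appendix: lower bounds

I use two standard facts (Tsybakov, 2009, chapter 2).

- If two laws of one observation have $\chi^2$ divergence at most $\beta^2/n$, their $n$-fold products are within $\beta$ in total variation.
- If the products are within $1/2$ in total variation and the estimands differ by $\Delta$, every estimator has expected absolute error at least $\Delta/4$ under one of them.

Potential outcomes that are never observed for a given type are set to zero.

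**Proof of Theorem 4.1.** Replacing $c$ by $-c$ exchanges the endpoints up to sign, so consider $\theta^H$. Choose $a,b,z$ attaining the maximum, which may be assumed positive. Put $\Lambda(y)=c(b,y)-c(a,y)$. After exchanging $a$ and $b$ if necessary, $\Lambda(z)\ge|\Lambda(0)|$.

Let $0\le v\le u\le1/2$. Let $P_0$ put mass $u$ at $z$ and the rest at $0$. Let $P_1$ put mass $v$ at $b$ and the rest at $a$. A coupling is described by the part $w\in[0,v]$ of the mass at $b$ that it pairs with the mass $u$. Its cost is
$$(1-u)c(a,0)+uc(a,z)+w\Lambda(z)+(v-w)\Lambda(0).$$
This is largest at $w=v$, so
$$\theta^H=(1-u)c(a,0)+uc(a,z)+v\Lambda(z). \tag{4}$$

Let $Z$ be a fair coin. Let a share $\varepsilon$ of units be always-takers with $Y_1$ uniform on $\{a,b\}$, and let the rest be compliers. Take $u=\delta/2$, and compare $v=0$ with $v=u$. Assumption 2 holds because $|a|,|b|\le1$ and $u\Phi(|z|)\le u/\delta\le1$.

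The two observed laws differ only in the arm $Z=1$. There $Y=b$ with probability $\varepsilon/2+(1-\varepsilon)v$, and otherwise $Y=a$. Hence
$$\chi^2=\frac12\cdot\frac{(1-\varepsilon)^2u^2}{(\varepsilon/2)(1-\varepsilon/2)}\le\frac{u^2}\varepsilon=\frac1{4n}.$$
By (4), the estimands differ by $\delta\Lambda(z)/2$. The two facts above give the bound. ∎

**Proof of Corollary 4.2.** If $c(b,\cdot)-c(a,\cdot)$ were constant for all $a,b\in[-1,1]$, the mixed derivative of $c$ would vanish on a strip. Being a polynomial, it would vanish everywhere, and $c$ would be additively separable. So one of these differences is a nonconstant polynomial, and hence unbounded. Apply Theorem 4.1, noting that $Q(\delta)\to\infty$. ∎

**Proof of Theorem 4.3.** Define
$$\Gamma(v)=\int_0^vG^{-1}(1-u)\,du,\qquad S_f(s)=\int_s^1f(y)\,dy.$$
The function $\Gamma$ is continuous and concave on $[0,1]$, with $\Gamma(0)=0$. The comonotone coupling maximizes the expected product. Writing the upper $u$-quantile of $P_1$ as $\int_0^1\mathbf 1\{u<S_f(s)\}\,ds$ therefore gives
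$$\theta^H(f)=\int_0^1\Gamma(S_f(s))\,ds.$$
In particular, $\theta^H$ is continuous on $\mathcal D$. For each positive integer $K$, let
$$\mathcal D_K=\big\{f:\ P_f(|\hat\theta_n-\theta^H(f)|\le K\tau_n)\ge4/5\ \text{ for all }n\ge K\big\}.$$
If the error is $O_p(\tau_n)$ under $f$, then $f$ belongs to some $\mathcal D_K$.

*Step 1: $\mathcal D_K$ is closed.* Let $f_j\to f$ with $f_j\in\mathcal D_K$, and fix $n\ge K$. The sample laws converge in total variation, and $\theta^H(f_j)\to\theta^H(f)$. Thus $P_f(|\hat\theta_n-\theta^H(f)|\le K\tau_n+\eta)\ge4/5$ for every $\eta>0$. Let $\eta\downarrow0$.

*Step 2: densities that vanish near $1$ are dense.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,3]$ and to $1$ on $[4,\infty)$. Every derivative of $f\in\mathcal D$ is $O((1-y)^j)$ for every $j$. Hence $f(y)\chi((1-y)/h)\to f(y)$ in $C^\infty$ as $h\downarrow0$. The same is true after renormalizing.

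*Step 3: $\mathcal D_K$ has empty interior.* Otherwise, by step 2, its interior contains an $f$ that vanishes on $[1-3h,1]$ for some $h\in(0,1/3)$. Let $g$ be a smooth density supported in $[1-2h,1-h]$, and put $f_t=(1-t)f+tg$. Then $f_t\in\mathcal D_K$ for all small $t$.

On $[1-3h,1-2h]$ we have $S_f=0$ and $S_{f_t}=t$. Elsewhere, concavity gives
$$\Gamma(S_{f_t})-\Gamma(S_f)\ge t[\Gamma(S_g)-\Gamma(S_f)]\ge-2t\|\Gamma\|_\infty.$$
Therefore
$$\theta^H(f_t)-\theta^H(f)\ge h\Gamma(t)-2t\|\Gamma\|_\infty. \tag{5}$$

The observed laws differ only in the arm $Z=1$, where the density of $Y$ is at least $\varepsilon$. Their $\chi^2$ divergence is thus at most $t^2\varepsilon^{-1}\int(g-f)^2$. Take $t=\eta/\sqrt n$, with $\eta\in(0,1]$ fixed and small enough that this is at most $1/(4n)$. The sample laws are then within $1/2$ in total variation.

By concavity, $\Gamma(t)\ge\eta a_n$. Since $\sqrt n\,a_n\to\infty$ and $\tau_n=o(a_n)$, the right side of (5) exceeds $2K\tau_n$ for large $n$. The events in the definition of $\mathcal D_K$ for $f$ and for $f_t$ are then disjoint. This forces a total variation distance of at least $3/5$, a contradiction.

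*Step 4: conclusion.* The complements of the sets $\mathcal D_K$ are open and dense. So are the sets $\{f:f>0\text{ on }[0,1-1/j]\}$, as one sees by mixing with a member of $\mathcal D$ that is positive on $[0,1)$. Intersecting all these sets proves the first claim.

For each of the three other endpoints, $\theta^H$ is an affine function of that endpoint. The coefficients are smooth functions of the first two moments of $P_1$ and $G$, both of which have positive variance. The moments of $G$ are known, and those of $P_1$ are $\sqrt n$-estimable from (2). An estimator of such an endpoint thus yields an estimator of $\theta^H$, whose error is $O_p(\tau_n+n^{-1/2})$ wherever the original error is $O_p(\tau_n)$. Apply the first claim with $\tau_n+n^{-1/2}=o(a_n)$. ∎

## B Appendix: properties of optimal transport

Under assumption 3, $|c(y)|\le C(1+\|y\|)^r$. For marginals with finite $r$-th moments, optimal couplings therefore exist (Villani, 2009, Theorem 4.1). I also use the gluing lemma: two couplings that share a marginal can be realized on one probability space.

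If $X$ and $X'$ are coupled comonotonically, the event
$$E_s=\{\min(X,X')\le s<\max(X,X')\}$$
has probability equal to the absolute difference of their cdfs at $s$.

**Proof of Lemma 3.1.** Let $(X,V)$ be any coupling of $(P_1,P_0)$. Glue on $X'\sim P_1'$, comonotone with $X$. The map $c(\cdot,V)$ is locally Lipschitz, with derivative at almost every $s$ bounded by $C[(1+|s|)^\kappa+|V|^\kappa]$. Hence
$$E|c(X,V)-c(X',V)|\le C\int_{\mathbb R}\big[(1+|s|)^\kappa\Delta(s)+E(|V|^\kappa\mathbf 1_{E_s})\big]ds.$$
If $\kappa=0$, the two terms are equal. If $\kappa>0$,
$$E(|V|^\kappa\mathbf 1_{E_s})=\int_0^\infty P(E_s,\,|V|>t)\,dt^\kappa\le\int_0^\infty\min\{\Delta(s),P(|V|>t)\}\,dt^\kappa.$$
So every coupling of $(P_1,P_0)$ has cost within the claimed bound of some coupling of $(P_1',P_0)$. The converse holds by symmetry. ∎

**Proof of Lemma 3.2.** It suffices to treat $\theta^L$. Let $\xi=\theta^L(P_1^\circ,P_0^\circ)-\theta^L(P_1,P_0)$.

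*Step 1: reduce to the positive part.* Choose an optimal coupling of the two samples measurably, for instance the first optimal vertex of the finite linear program. Its expectation is a coupling of $(P_1,P_0)$. Thus $E\xi\ge0$, and $E|\xi|\le2E\max\{\xi,0\}$.

*Step 2: record the size of an optimal pair in each coordinate.* Let $(X_1,X_0)$ be optimal for $(P_1,P_0)$. Let $R$ be the smallest number $2^j$, with $j\ge0$ an integer, such that $R\ge\max\{|X_1|,|X_0|\}$. Put
$$W_d=X_d+4R\in[3R,5R].$$
Then $W_1/W_0\in[1/2,2]$. Since $R\le\max\{1,2|X_1|,2|X_0|\}$, we also have $P(W_d>s)\le2H(s/10)$.

The intervals $[3\cdot2^j,5\cdot2^j]$ are disjoint. On their union, define $\ell(w)=w-4\cdot2^j$ for $w$ in the $j$-th interval. Then $X_d=\ell(W_d)$ and $|\ell(w)|\le w$. The map $\ell$ is $3$-Lipschitz. Indeed, points in intervals $j<k$ are at least $2^{k-1}$ apart, while their images are at most $3\cdot2^{k-1}$ apart.

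*Step 3: couple the samples.* Generate the sample from $P_d$ by applying $\ell$ to i.i.d. copies of $W_d$. Hold both samples fixed. Glue onto $(W_1,W_0)$ variables $W_1',W_0'$, where $W_d'$ follows the empirical law of the copies and is comonotone with $W_d$. Then $(\ell(W_1'),\ell(W_0'))$ is a coupling of $(P_1^\circ,P_0^\circ)$.

With $B=\max\{W_1,W_0,W_1',W_0'\}$, assumption 3 gives
$$|c(\ell(W_1'),\ell(W_0'))-c(X_1,X_0)|\le CB^\kappa\sum_d|W_d-W_d'|\le C\sum_d|W_d^r-(W_d')^r|.$$
The last inequality is checked in two cases.

- If $B\le2\max\{W_1,W_0\}$, then $B\le4W_d$ for both $d$. Use $\max\{x,y\}^{r-1}|x-y|\le|x^r-y^r|$.
- Otherwise $B=W_d'>2W_d$ for some $d$. Then $B^\kappa\sum_j|W_j-W_j'|\le2B^r\le4[(W_d')^r-W_d^r]$.

*Step 4: take expectations.* Let $F_d$ and $F_d'$ be the cdfs of $W_d$ and $W_d'$. By comonotonicity,
$$\xi\le C\sum_d\int_0^\infty|F_d(s)-F_d'(s)|\,rs^{\kappa}\,ds.$$
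With $q=P(W_d>s)\le2H(s/10)$, the expectation of $|F_d(s)-F_d'(s)|$ over the samples is at most $\min\{\sqrt{q/N},2q\}$. A change of variables bounds $E\max\{\xi,0\}$ by $CJ_N$. ∎

## C Appendix: rates of convergence

If $\Phi$ has order at least $p$, there is $k\in(0,1]$ such that $\Phi(\lambda y)\ge k\lambda^p\Phi(y)$ for all $\lambda,y\ge1$. For $p>\kappa$ and $u,\lambda\in(0,1]$, it follows that
$$H(s)\le C\min\{1,s^{-p}\},\qquad \omega(\lambda u)\le C\lambda^{1-\kappa/p}\omega(u),\qquad \int_0^\infty\min\{u,H(t)\}\,dt^\kappa\le C\omega(u). \tag{6}$$
The second bound uses $Q(\lambda u)\le(k\lambda)^{-1/p}Q(u)$. For the third, split the integral at $Q(u)$, and use $H(t)\le k^{-1}u(Q(u)/t)^p$ beyond that point.

**Proof of Theorem 5.1.** Put $b(s)=\min\{\delta\sqrt{H(s)},H(s)\}$. Let $\mathcal G$ be the $\sigma$-field generated by all assignments and types.

*Step 1: a good event.* Let $\mathcal E\in\mathcal G$ be the event that each arm contains at least $\rho^2n/2$ compliers and $\hat\pi\ge\rho/2$. Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-n/C}$.

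We always have $|\tilde\theta-\theta^*|\le C(1+\max_i|Y_i|)^r$. Fix $p'\in(r,p)$, so that $E|Y|^{p'}\le C$. By Hölder's inequality, the contribution of $\mathcal E^c$ to the risk is at most
$$Cn^{r/p'}P(\mathcal E^c)^{1-r/p'}\le Cn^{-1/2}\le CJ_n.$$

*Step 2: the oracle.* On $\mathcal E$, let $P_d^\circ$ be the empirical law of $Y$ among compliers with $Z=d$. Given $\mathcal G$, these come from independent samples from $P_1$ and $P_0$. Lemma 3.2 gives
$$E\big[\mathbf 1_{\mathcal E}\,|\theta^*(P_1^\circ,P_0^\circ)-\theta^*(P_1,P_0)|\big]\le CJ_n.$$

*Step 3: compare the estimated tails with the oracle's.* I claim that, for $d=0,1$ and $s\ge0$,
$$E\Big[\mathbf 1_{\mathcal E}\sum_\pm|(\tilde P_d-P_d^\circ)(I_s^\pm)|\Big]\le Cb(s). \tag{7}$$
Take $d=1$. The case $d=0$ is the same, with never-takers in place of always-takers and the arms exchanged.

Let $A$ be the law of $Y_1$ among always-takers, or the point mass at zero if they have probability zero. In arm $z$, let $n_z$ be the number of units, $\alpha_z$ the fraction who are always-takers, and $\hat A_z$ the empirical law of their outcomes. Set $\hat A_z=A$ if $\alpha_z=0$. The fraction of compliers in arm 1 equals $\hat\pi-\alpha_1+\alpha_0$, so
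$$\hat\pi(\hat P_1-P_1^\circ)=\alpha_1(\hat A_1-A)-\alpha_0(\hat A_0-A)+(\alpha_1-\alpha_0)(A-P_1^\circ).$$
Define
$$e(s)=\sum_\pm\sup_{t\ge s}|(\hat P_1-P_1^\circ)(I_t^\pm)|,\qquad K_z(s)=\sum_\pm\sup_{t\ge s}|(\hat A_z-A)(I_t^\pm)|,$$
and $S^\circ(s)=P_1^\circ(|Y|>s)$. On $\mathcal E$,
$$e(s)\le C\big[\alpha_1K_1(s)+\alpha_0K_0(s)+|\alpha_1-\alpha_0|\,(H(s)+S^\circ(s))\big]. \tag{8}$$

The tails of $P_1^\circ$ are already monotone. Hence $\sum_\pm|M_1^\pm(s)-P_1^\circ(I_s^\pm)|\le e(s)$ and $1\le m_1\le1+e(0)$. It follows that
$$\sum_\pm|(\tilde P_1-P_1^\circ)(I_s^\pm)|\le e(s)+S^\circ(s)\min\{1,e(0)\}. \tag{9}$$

To bound $K_z$, condition on $\mathcal G$ and suppose $N=n_z\alpha_z\ge1$. Let $q=A(I_s^+)$, and let $B$ count the always-takers in arm $z$ with outcomes in $I_s^+$. Then
$$\sup_{t\ge s}|(\hat A_z-A)(I_t^+)|\le|B/N-q|+(B/N)V,$$
where $V$ is the Kolmogorov distance between the empirical law of these $B$ outcomes and $A(\cdot\mid I_s^+)$. The Dvoretzky–Kiefer–Wolfowitz inequality, $P(V>x\mid B)\le2e^{-2Bx^2}$ (Massart, 1990), gives $E[V\mid B]\le C/\sqrt B$ for $B\ge1$. The supremum therefore has expectation at most $C\sqrt{q/N}$. It is also at most $B/N+q$, which has expectation $2q$. The left tail is treated in the same way, so
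$$E[\alpha_zK_z(s)\mid\mathcal G]\le C\min\big\{\sqrt{\alpha_zH(s)/n_z},\,H(s)\big\}.$$

Given the assignments alone, $\alpha_z$ has mean $P(T=\mathrm{at})\le\varepsilon$ and variance at most $\varepsilon/n_z$. Since $n_z\ge\rho^2n/2$ on $\mathcal E$,
$$E[\mathbf 1_{\mathcal E}\,\alpha_zK_z(s)]\le Cb(s),\qquad E[\mathbf 1_{\mathcal E}\,|\alpha_1-\alpha_0|]\le C\delta.$$
Also, $E[S^\circ(s)\mid\mathcal G]\le H(s)$ and $\delta H(s)\le b(s)$. Thus (8) gives $E[\mathbf 1_{\mathcal E}\,e(s)]\le Cb(s)$.

Finally, (8) bounds $e(0)$ by $C[\alpha_1K_1(0)+\alpha_0K_0(0)+|\alpha_1-\alpha_0|]$. Given $\mathcal G$, this bound is independent of $S^\circ(s)$. The last term of (9) therefore contributes at most $C\delta H(s)\le Cb(s)$, which proves (7).

*Step 4: apply stability.* By (7), both $E[\mathbf 1_{\mathcal E}\tilde P_d(|Y|>t)]$ and $E[\mathbf 1_{\mathcal E}P_d^\circ(|Y|>t)]$ are at most $CH(t)$. Apply Lemma 3.1 to one marginal at a time. The expectation of a minimum is at most the minimum of the expectations, so
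$$E\big[\mathbf 1_{\mathcal E}\,|\tilde\theta-\theta^*(P_1^\circ,P_0^\circ)|\big]\le C\int_0^\infty\Big[(1+s)^\kappa b(s)+\int_0^\infty\min\{b(s),H(t)\}\,dt^\kappa\Big]ds.$$
If $\delta=0$, the right side is zero. Otherwise $b(s)\le H(s)$ implies $Q(b(s))\ge\max\{1,s\}$. Together with (6), this bounds the integrand by $C\omega(b(s))$. Combining with steps 1 and 2 proves (3).

By (6), $\omega(b(s))\le C\omega(\delta)\min\{1,s^{-(p-\kappa)/2}\}$. This is integrable when $p>\kappa+2=r+1$, which gives the last claim. ∎

**Proof of Theorem 5.2.** *Upper bounds.* Use (6), and split $J_n$ at $s=n^{1/p}$, to obtain
$$J_n\lesssim\begin{cases}n^{-1/2},&p>2r,\\ n^{-1/2}\log n,&p=2r,\\ n^{-(1-r/p)},&r<p<2r.\end{cases}$$
If $p>r+1$, the second term of (3) is $O(\omega(\delta))$. This covers part (i), since $2r\ge r+1$, and it covers part (ii) for $p>r+1$.

If $\Phi(y)=y^p$ with $r<p\le r+1$, then $\omega(u)=u^{1-\kappa/p}$. For $\delta>0$, split the integral in (3) at $s=\delta^{-2/p}$. It is $O(\delta^{2(1-r/p)})$ when $p<r+1$, with an extra factor $\log(e/\delta)$ when $p=r+1$. Since $\delta\le n^{-1/2}$, these bounds are $O(n^{-(1-r/p)})$ and $O(n^{-(1-r/p)}\log n)$ respectively.

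*The lower bound $\omega(\delta)$.* For $\varepsilon>0$, we have $Q(\delta)\ge Q(n^{-1/2})\to\infty$. Nondegeneracy and Theorem 4.1 give $R_n\gtrsim\delta Q(\delta)^\kappa$ for all large $n$, uniformly in $\varepsilon$.

*The lower bound $n^{-1/2}$.* Use the construction in (4) with compliers only. Nondegeneracy supplies fixed $a,b,z$ with $\Lambda(z)>0$ and $\Lambda(z)\ge|\Lambda(0)|$. Fix $u\in(0,1/2]$ with $u\Phi(|z|)\le1$. Compare $v=u/2$ with $v=u/2+u/(2\sqrt n)$. The $\chi^2$ divergence is at most $1/(6n)$, and the estimands differ by $u\Lambda(z)/(2\sqrt n)$. For $\theta^L$, apply this to $-c$.

*The lower bound $n^{-(1-r/p)}$ in part (ii).* Again use compliers only. Put $u=1/(4n)$ and $z=u^{-1/p}$. Under the first hypothesis, both potential outcomes are zero. Under the second, move mass $u$ of $P_0$ to $z$. For the cost $y_1y_0$, also move mass $u$ of $P_1$: to $z$ when estimating $\theta^H$, and to $-z$ when estimating $\theta^L$.

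In every case assumption 2 holds, and the endpoint moves by $uz^r=(4n)^{-(1-r/p)}$. The sample laws are within $nu=1/4$ in total variation. Combining the lower bounds completes the proof. ∎

## D Appendix: inference

**Proof of Theorem 5.3.** *Part (i).* Let $(\varphi,\psi)$ be a square integrable dual solution, and set
$$U_n=\int\varphi\,d\hat P_1+\int\psi\,d\hat P_0+K/\sqrt n.$$
Under a local alternative, every coupling of the complier marginals is concentrated on $B_1\times B_0$. Hence
$$\theta^H(P^{(n)})\le\int\varphi\,dP_1^{(n)}+\int\psi\,dP_0^{(n)},$$
with equality under $P$.

The first two terms of $U_n$ estimate the right side by a smooth function of finitely many sample means. Along each local alternative, the means and variances of the summands converge to their finite values under $P$. By Chebyshev's inequality, some $K$ depending only on $P$, $(\varphi,\psi)$ and $\alpha$ makes $U_n$ locally valid. The same argument gives $U_n-\theta^H=O_p(n^{-1/2})$ under $P$.

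*Part (ii).* For $P'=(P_1',P_0')\in\mathcal K$, let
$$x(P')=\Big(\frac{d(P_1'-P_1)}{d\mu_1},\ \frac{d(P_0'-P_0)}{d\mu_0}\Big)\in L^2(\mu_1)\times L^2(\mu_0),$$
and let $\Delta(P')=\theta^H(P')-\theta^H(P_1,P_0)$. The map $\Delta$ is concave, because a mixture of couplings is a coupling of the mixed marginals.

*Step 1: a bounded slope yields a dual solution.* Suppose that, for some $B>0$, $\Delta(P')\le B\|x(P')\|_2$ throughout $\mathcal K$. Then the convex set
$$\{(x(P'),t):P'\in\mathcal K,\ t\le\Delta(P')\}$$
is disjoint from the open convex cone $\{(x,t):t>B\|x\|_2\}$. The Hahn–Banach theorem separates them.

The origin lies in the first set and in the closure of the cone, so the separating hyperplane passes through it. Since $(0,1)$ lies in the open cone, the coefficient on $t$ can be normalized to one. The Riesz representation theorem then gives $(\varphi,\psi)\in L^2(\mu_1)\times L^2(\mu_0)$ with
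$$\Delta(P')\le\int\varphi\,d(P_1'-P_1)+\int\psi\,d(P_0'-P_0)\quad\text{for all }P'\in\mathcal K.$$

Add a constant to $\varphi$ so that $\int\varphi\,dP_1+\int\psi\,dP_0=\theta^H(P_1,P_0)$. Using the independent coupling,
$$\iint c\,dP_1'\,dP_0'\le\theta^H(P')\le\int\varphi\,dP_1'+\int\psi\,dP_0'.$$
Take $P_d'$ to be $\mu_d$ conditioned on a shrinking interval centered at a point $y_d$ of its support. The left side tends to $c(y_1,y_0)$. By the Lebesgue differentiation theorem for Radon measures on $\mathbb R$, the right side tends to $\varphi(y_1)+\psi(y_0)$ whenever each $y_d$ lies in a fixed set of full $\mu_d$-measure. So $(\varphi,\psi)$ is a square integrable dual solution.

*Step 2: an unbounded slope forces a wide bound.* If no such solution exists, step 1 shows that $\Delta(P')/\|x(P')\|_2$ is unbounded above on $\mathcal K\setminus\{(P_1,P_0)\}$.

A local alternative changes the observed law only on the cells $\{Z=d,D=d\}$. On these cells,
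$$P(Y\in\cdot\,,Z=d,D=d)\ge\rho\,P(Y\in\cdot\,,D=d)\ge\rho^3\mu_d.$$
The $\chi^2$ divergence of the alternative from $P$ is therefore at most $h^2\|x(P')\|_2^2/(\rho^3n)$.

Fix $K$ and $\beta>0$, and set $h=\beta\rho^{3/2}/\|x(P')\|_2$. The sample laws are then within $\beta$ in total variation. Choose $P'$ so that $h\Delta(P')>K$. For $n\ge h^2$, concavity gives $\theta^H(P^{(n)})>\theta^H+K/\sqrt n$. Local validity now implies
$$\liminf_nP(U_n>\theta^H+K/\sqrt n)\ge1-\alpha-\beta.$$
Let $\beta\downarrow0$. ∎

**Verification of Example 5.1.** Put $k=p_1/p_0$. The comonotone coupling is $Y_0=Y_1^k$. By Young's inequality, the pair
$$\varphi(y)=\frac{y^{1+k}}{1+k},\qquad \psi(y)=\frac{y^{1+1/k}}{1+1/k}$$
is dual feasible, with equality on that coupling. Both functions are square integrable among compliers, because $1/p_1+1/p_0<1/2$. If $p_a>2(1+k)$, then $\varphi$ is also square integrable among always-takers.

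Conversely, let $(\varphi,\psi)$ be any square integrable dual solution. Optimality forces $\varphi(y)+\psi(y^k)=y^{1+k}$, with $(y,y^k)\in B_1\times B_0$, for all $y$ in a subset $S$ of $[1,\infty)$ of full Lebesgue measure. Feasibility then gives
$$\varphi(y')-\varphi(y)\ge y^k(y'-y)\quad\text{for }y,y'\in S.$$
In particular, $\varphi$ is increasing on $S$. For large $y'\in S$, choose $y\in S\cap[y'/3,y'/2]$. This shows that $\varphi(y')$ is at least a positive multiple of $(y')^{1+k}$. Square integrability among always-takers therefore requires $p_a>2(1+k)$. ∎
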